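# Minimax Limits of Estimation Over Multi-Agent Networks With Data Missing at Unknown Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami, Jansson, Ström, and Sayed studied regression over networks when regressor entries are replaced, at unknown positions, by noise of unknown power. Their bias correction neglects the measurement noise and therefore leaves an error floor. We determine how far any estimator can improve on it. Assume a known missing probability, diagonal and well-conditioned regressor covariances, bounded eighth moments, a parameter norm of order one, and at least three observations per agent. Let the measurement noise variances be at most $\sigma^2\le1$, where $\sigma$ is not exponentially small in the dimension $M$. With $n$ observations in total, the minimax mean-square deviation is of order $\min\{1,\,M/n+\min(\sigma^4,M^2/n)\}$. The floor $\sigma^4$ is thus optimal over a range of sample sizes spanning a factor of $M$. Beyond that range, not knowing the missing positions costs a factor of $M$. The lower bound uses replacement noise with uncorrelated but dependent entries. For regressors with independent entries, we also find the rate as a function of the fluctuation of the replacement noise energy. All upper bounds are attained by batch estimators that pool the data.

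## I. INTRODUCTION

Survey and clinical records often contain entries that look like answers but are not. A respondent may invent a value, or an imputer may fill a gap and leave no flag. Regression on such records is biased, and the bias depends on the power of the substituted values, which the analyst rarely knows.

Gholami *et al.* [1] modeled this situation over a network, without specifying the distributions involved. Following [2], they cancel the bias by de-regularizing the cost. They estimate the de-regularization parameter from the residual power, treating the measurement noise variance $\sigma^2$ as negligible. This step leaves a squared error of order $\sigma^4$ (Remark 3 below). The question is whether that error belongs to the method or to the problem.

Earlier work covers neighboring models. When missing entries are flagged, or the corruption covariance is known, corrected moment estimators and minimax bounds are available [3]–[6]. Their squared errors are linear in the number of unknowns, up to logarithms. For adversarial corruption of Gaussian regressors, with unlimited samples, knowing the positions brings no general advantage [7]. For additive noise of unknown power, Reiersøl [8] showed that Gaussian variance can be traded between the regressor and the noises without changing the data distribution. Higher-order cumulants can remove this ambiguity, an idea due to Geary [9]; see [10] for the multivariate theory. Those results concern identification and asymptotics in fixed dimension. For the model of [1], we know of no earlier lower bound beyond the usual order $M/n$.

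In this work, we find the minimax mean-square deviation (MSD) for that model, under the normalization and noise range given in Sec. II. The main step is a family of models along which the unknown vector moves at unit speed, while one observation carries Fisher information $O(M^{-2})$. It follows that, in the worst case, no algorithm can improve on the floor by more than a constant factor until $n$ is of order $M^2/\sigma^4$. A fourth-order estimator shows that this threshold is sharp, even when every agent has its own distributions.

The family adapts the variance trade of [8] to replacement noise. Its analysis uses the integration by parts that underlies the van Trees inequality [11]. The estimators combine the moment corrections of [3] with the cumulant idea of [9].

**Notation.** Regressors are row vectors and other vectors are columns. We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\|X\|_{L^s}=(\mathbb E|X|^s)^{1/s}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on the missing probability $p$. We set $q=1-p$. For a generic observation we drop the agent and time indices, and $u_j$ is then the $j$-th entry of $u$.

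## II. PROBLEM STATEMENT

Each of $N$ agents observes $T$ pairs $\{d_k(i),\bar u_{k,i}\}$, where
$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad \bar u_{k,i}=u_{k,i}(I_M-F_{k,i})+\xi_{k,i}F_{k,i}.\tag{1}$$
The vector $w^o\in\mathbb R^M$ is unknown, and $n=NT$. The first assumption is the setting of [1]. The second fixes the scale.

**Assumption 1.** The variables $u_{k,i}$, $v_k(i)$, $\xi_{k,i}$, and $F_{k,i}$ are mutually independent, independent over $k$ and $i$, and identically distributed over $i$. The first three have zero mean. The matrix $F_{k,i}$ is diagonal with independent Bernoulli($p$) entries, and $p\in(0,1)$ is known. The covariances of $u_{k,i}$ and $\xi_{k,i}$ are $R_{u,k}=\mathrm{diag}\{r_{k,1},\ldots,r_{k,M}\}$ and $\sigma_{\xi,k}^2I_M$.

**Assumption 2.** We have $1/2\le\|w^o\|\le2$, $1/4\le r_{k,j}\le4$, and $\sigma_{v,k}^2\triangleq\mathbb Ev_k(i)^2\le\sigma^2$. For every agent and every unit vector $x$, the $L^8$ norms of $ux$, $\xi x$, and $v$ are at most 4.

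Let $\mathcal P$ be the class of networks that satisfy both assumptions. For $\sqrt M\le\Lambda\le M$, let $\mathcal P_\Lambda$ be the subclass in which, at every agent, $u$ has independent entries and
$$\big\|\,\|\xi\|^2-\mathbb E\|\xi\|^2\big\|_{L^4}\le64\Lambda.\tag{2}$$
Condition (2) is automatic for $\Lambda=M$. By (10) below, it holds with $\Lambda=\sqrt M$ when $\xi$ has independent entries. For a class $\mathcal C$, define
$$\mathrm{MSD}^\star(\mathcal C)\triangleq\inf_{\hat w}\sup_{\mathcal C}\mathbb E\|\hat w-w^o\|^2,\tag{3}$$
where $\hat w$ may be any function of all $n$ observations.

**Theorem 1.** *Let $M\ge2$, $T\ge3$, and $e^{-pM/8}\le\sigma^2\le1$.*

*(a) For the full class,*
$$\mathrm{MSD}^\star(\mathcal P)\asymp\min\Big\{1,\ \frac Mn+\min\Big(\sigma^4,\frac{M^2}n\Big)\Big\}.\tag{4}$$

*(b) For $\sqrt M\le\Lambda\le M$,*
$$\mathrm{MSD}^\star(\mathcal P_\Lambda)\asymp\min\Big\{1,\ \frac Mn+\min\Big(\sigma^4,\frac{\Lambda^2}n\Big)\Big\}.\tag{5}$$

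*(c) Suppose the estimator is also given the missing positions, or the network average of $\sigma_{\xi,k}^2$, or that of $\sigma_{v,k}^2$. Then the minimax MSD over either class is of order $\min\{1,M/n\}$.*

**Remark 1.** The optimal worst-case learning curve (4) decays as $M/n$ until $n\asymp M/\sigma^4$. It then stays at order $\sigma^4$ until $n\asymp M^2/\sigma^4$, and afterwards decays as $M^2/n$. By (5), the plateau disappears when both $u$ and $\xi$ have independent entries.

**Remark 2.** The lower bounds use statistically identical agents and allow a fusion center. They therefore apply to every topology, combination rule, and step-size schedule. The lower limit on $\sigma$ is needed only for the lower bounds.

## III. ESTIMATION STRATEGIES

### A. The De-Regularization Curve

Let $\eta_k=p\sigma_{\xi,k}^2/q$. At agent $k$,
$$b_k\triangleq q^{-1}\mathbb E\,d\bar u^{\mathsf T}=R_{u,k}w^o,\qquad m_{k,j}\triangleq q^{-1}\mathbb E\,\bar u_j^2=r_{k,j}+\eta_k.\tag{6}$$
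Write $b,m,r_j,\eta,\sigma_v^2$ for the corresponding averages over the agents, and $\sigma_d^2$ for the average of $\mathbb Ed^2$. Define $w(a)$ by $w_j(a)=b_j/(m_j-a)$. Then
$$w^o=w(\eta),\qquad b^{\mathsf T}w(\eta)=\sigma_d^2-\sigma_v^2.\tag{7}$$
Second moments thus place $w^o$ on a curve, and it remains to estimate the scalar $\eta$.

**Remark 3.** Consider the algorithm of [1] with identical agents, $\hat p=p\ne1/2$, and sample quantities replaced by expectations. For a variance estimate $s$, its weight recursion is stationary at $w=w(a)$ with $a=ps/q$. Its variance recursion is stationary when
$$p(1-2p)s\|w\|^2=q\,\mathbb E(d-\bar uw)^2-p\,w^{\mathsf T}R_{\bar u}w,$$
where $R_{\bar u}$ is the covariance of $\bar u$. Since $R_{\bar u}w(a)=q(b+aw(a))$, this reduces to $b^{\mathsf T}w(a)=\sigma_d^2$, which is (7) without $\sigma_v^2$. For $R_{u,k}=rI_M$, the solution has squared error $\sigma_v^4/(r^2\|w^o\|^2)$. Rule 1 below, with $s_0=0$, is the batch form of this equation.

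### B. Estimation of the De-Regularization Parameter

For one, two, or three indices, let $Y_{j_1\cdots j_s}=\bar u_{j_1}\cdots\bar u_{j_s}/q^{e}$, where $e$ is the number of distinct indices. Let $Y(z)$, $Y(y,z)$, and $Y(x,y,z)$ be the multilinear forms with these coefficients. For two observations of the same agent, the second marked by primes, define
$$\begin{aligned}
\psi_1(z)&=d(d^2-3d'^2)Y(z),\\
\psi_2(y,z)&=(d^2-d'^2)Y(y,z)-2dd'Y(y)Y'(z),\\
\psi_3(x,y,z)&=dY(x,y,z)+3d'\textstyle\sum_jY_j'(Y_{jj}x_j-dY_j)y_jz_j\\
&\quad-d'\big[Y(x,y)Y'(z)+Y(x,z)Y'(y)+Y(y,z)Y'(x)\big],\\
\psi(x,y,z)&=\psi_3(x,y,z)-\psi_2(x+y,z)+\psi_1(z),
\end{aligned}\tag{8}$$
and
$$H=\frac{(d^2-d'^2)(\|\bar u\|^2-\|\bar u'\|^2)}{2q}+\frac{dd'\,\bar u\bar u'^{\mathsf T}}{q^2}.\tag{9}$$

**Algorithm 1.**

1. Split each agent's record into $\lfloor T/3\rfloor$ triples. There are at least $n/5$ triples in all.
2. Average $d\bar u_j/q$, $\bar u_j^2/q$, $d\bar u_j^3/q$, and $d^2$ over the first members of all triples. Call the results $\hat b_j$, $\hat m_j$, $\hat\kappa_j$, and $\hat\sigma_d^2$.
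3. Average $\psi$ and $H$ over the remaining pairs to obtain $\hat\Psi$ and $\hat H$.
4. Set $\hat w_j(a)=\hat b_j/(\hat m_j-a)$ on the interval $\hat{\mathcal I}=\{a:1/8\le\hat m_j-a\le8\text{ for all }j\}$. If this interval is empty, output zero.
5. Choose $\hat a\in\hat{\mathcal I}$ to minimize one of the following:
   - *Rule 1:* $|\hat b^{\mathsf T}\hat w(a)-\hat\sigma_d^2+s_0|$, where $s_0$ is a guess for $\sigma_v^2$.
   - *Rule 2:* $|\hat\kappa^{\mathsf T}\hat w(a)-\hat H|$.
   - *Rule 3:* $\max_{a'\in\hat{\mathcal I}}|\hat\Psi(\hat w(a),\hat w(a'),\hat b)|$.
6. Output the projection of $\hat w(\hat a)$ onto the ball of radius 2.

## IV. PERFORMANCE ANALYSIS

### A. Reduction to the Scalar Error

Expanding the fourth power shows that independent zero-mean variables satisfy
$$\Big\|\sum_\ell X_\ell\Big\|_{L^4}^2\le\sqrt3\sum_\ell\|X_\ell\|_{L^4}^2.\tag{10}$$
Conditioning on $F$ gives $\|\bar ux\|_{L^8}\le8\|x\|$. Also, $\|d\|_{L^8}\le12$. By (10), the quantity
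$$\epsilon\triangleq\|\hat b-b\|+\|\hat m-m\|+|\hat\sigma_d^2-\sigma_d^2|$$
satisfies $\|\epsilon\|_{L^4}\lesssim\sqrt{M/n}$.

Let $\mathcal E=\{\epsilon\le1/16\}$. The loss never exceeds 16, so the complement of $\mathcal E$ contributes $\lesssim M/n$ to the MSD. On $\mathcal E$,
$$\eta\in\hat{\mathcal I}\subset\mathcal I\triangleq\{a:1/16\le m_j-a\le9\text{ for all }j\},$$
and
$$\|\hat w(a)-w^o\|\lesssim\epsilon+|a-\eta|,\qquad a\in\hat{\mathcal I}.\tag{11}$$
If $\eta$ is known, taking $\hat a=\eta$ whenever $\eta\in\hat{\mathcal I}$ gives $\mathrm{MSD}\lesssim M/n$. This also covers known positions, since setting the missing entries to zero makes $\eta=0$.

We also note that if $f'\gtrsim1$ on $\hat{\mathcal I}$ and $\hat a$ minimizes $|f|$, then
$$|\hat a-\eta|\lesssim|f(\hat a)-f(\eta)|\le2|f(\eta)|.\tag{12}$$

### B. Rules 1 and 2

For Rule 1, let $f$ be the function inside the absolute value. On $\mathcal E$ we have $f'\ge\|\hat b\|^2/64\gtrsim1$, because $\|b\|\ge1/8$. By (7), $|f(\eta)|\lesssim\epsilon+|\sigma_v^2-s_0|$. Hence, over $\mathcal P$,
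$$\mathrm{MSD}\lesssim M/n+(\sigma_v^2-s_0)^2.\tag{13}$$

For Rule 2, we work in $\mathcal P_\Lambda$. Independence of the entries of $u$ gives
$$\kappa_{k,j}\triangleq q^{-1}\mathbb E\,d\bar u_j^3=w_j^o\,\mathbb Eu_j^4,\qquad q^{-1}\mathrm{Cov}(d^2,\bar u_j^2)=(w_j^o)^2(\mathbb Eu_j^4-r_{k,j}^2).$$
The second term of (9) has mean $\|b_k\|^2$. Therefore $\mathbb E\hat H=\kappa^{\mathsf T}w^o$, where $\kappa$ is the network average of $\kappa_k$.

To bound the variance, write
$$\|\bar u\|^2=\sum_j(1-F_{jj})u_j^2+\sum_j(F_{jj}-p)\xi_j^2+p\|\xi\|^2.$$
Apply (10) to the centered first sum, (10) conditionally on $\xi$ to the second, and (2) to the last term. The centered $L^4$ norm of $\|\bar u\|^2$ is then $\lesssim\Lambda$. Conditioning on $\bar u'$ gives $\|\bar u\bar u'^{\mathsf T}\|_{L^4}\lesssim\sqrt M$. Thus $\mathrm{Var}(\hat H)\lesssim\Lambda^2/n$. Moreover, $\mathbb E\|\hat\kappa-\kappa\|^2\lesssim M/n$.

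We have $\kappa_jb_j\ge(w_j^o)^2/64$ and $\|\kappa\|\lesssim1$. Hence $f(a)=\hat\kappa^{\mathsf T}\hat w(a)-\hat H$ satisfies $f'\gtrsim1$ whenever $\epsilon+\|\hat\kappa-\kappa\|$ is below a small constant. This fails with probability $\lesssim M/n$. When it holds,
$$|f(\eta)|\lesssim\epsilon+\|\hat\kappa-\kappa\|+|\hat H-\mathbb E\hat H|.$$
From (11) and (12), over $\mathcal P_\Lambda$,
$$\mathrm{MSD}\lesssim\Lambda^2/n.\tag{14}$$

### C. Rule 3

Rule 3 allows dependent regressor entries. Let $\mathcal K_k$ be the fourth cumulant tensor of $u$ at agent $k$.

**Lemma 1.** *At agent $k$,*
$$\mathbb E\psi(x,y,z)=\mathcal K_k(w^o,x-w^o,y-w^o,z)+3\sum_jr_{k,j}^2w_j^o(x_j-w_j^o)y_jz_j,\tag{15}$$
$$\|\psi(x,y,z)\|_{L^2}\lesssim(1+\|x\|)(1+\|y\|)\|z\|.\tag{16}$$

*Proof:* Given $F$, each moment factors into a moment of $\xi$ and a moment of $(d,u)$. Using $\mathbb E\xi=0$, the whiteness of $\xi$, and $\mathbb Ed=0$, we obtain
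$$\begin{aligned}
\mathbb E\,d^\ell Y(z)&=\mathbb E\,d^\ell(uz),\qquad \ell=1,3,\\
\mathbb E\,d^\ell Y(y,z)&=\mathbb E\,d^\ell(uy)(uz)+\eta_k(y^{\mathsf T}z)\,\mathbb Ed^\ell,\qquad \ell=0,2,\\
\mathbb E\,dY(x,y,z)&=\mathbb E\,d(ux)(uy)(uz)-3\eta_k\textstyle\sum_jb_{k,j}x_jy_jz_j\\
&\quad+\eta_k\big[(x^{\mathsf T}y)b_k^{\mathsf T}z+(x^{\mathsf T}z)b_k^{\mathsf T}y+(y^{\mathsf T}z)b_k^{\mathsf T}x\big].
\end{aligned}$$
Substitute these into (8). The independent noise $v$ drops out of every joint cumulant that has a linear form in $u$ as one argument. Therefore
$$\mathbb E\psi_1=\mathcal K_k(w^o,w^o,w^o,z),\qquad\mathbb E\psi_2=\mathcal K_k(w^o,w^o,y,z),$$
$$\mathbb E\psi_3=\mathcal K_k(w^o,x,y,z)+3\sum_jb_{k,j}\big[(m_{k,j}-\eta_k)x_j-b_{k,j}\big]y_jz_j.$$
Now (6) and multilinearity give (15).

For (16), note that $Y(x,y,z)$ is a linear combination of $(\bar ux)(\bar uy)(\bar uz)$, three terms such as $(\bar uz)\sum_jx_jy_j\bar u_j^2$, and $\sum_jx_jy_jz_j\bar u_j^3$. The coefficients depend only on $p$, and $Y(y,z)$ has a similar expansion. Every resulting product in (8) has four random factors bounded in $L^8$. Hölder's inequality and $\sum_j|x_jy_j|\le\|x\|\|y\|$ finish the proof. ∎

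Let $\Psi$ be the network average of (15), and set $\Phi(a,a')=\Psi(w(a),w(a'),b)$ on $\mathcal I^2$. The unknown cumulant term vanishes when either argument equals $\eta$. Since $w_j(a)-w_j^o=w_j^o(a-\eta)/(m_j-a)$, we get
$$\Phi(\eta,a')=0,\qquad|\Phi(a,\eta)|\gtrsim|a-\eta|\sum_j(w_j^o)^4\gtrsim\frac{|a-\eta|}M.\tag{17}$$
On $\mathcal E$, define
$$Z=\sup_{a,a'\in\hat{\mathcal I}}\big|\hat\Psi(\hat w(a),\hat w(a'),\hat b)-\Phi(a,a')\big|.$$
The criterion of Rule 3 is at most $Z$ at $\eta$, and hence at $\hat a$. Thus $|\Phi(\hat a,\eta)|\le2Z$, and $|\hat a-\eta|\lesssim MZ$.

To bound $Z$, we use the following inequality for a smooth function on a square that contains $(\eta,\eta)$:
$$\sup|f|\le|f(\eta,\eta)|+\int|\partial_af(a,\eta)|\,da+\int|\partial_{a'}f(\eta,a')|\,da'+\iint|\partial_a\partial_{a'}f|.\tag{18}$$

First, condition on the first members of the triples. The function $(\hat\Psi-\Psi)(\hat w(a),\hat w(a'),\hat b)$ and its derivatives in (18) are averages of independent zero-mean terms. These terms have bounded $L^2$ norms, by (16) and because $\psi$ is affine in each argument. The supremum therefore has conditional $L^2$ norm $\lesssim n^{-1/2}$.

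Second, on $\mathcal E$ and for $a\in\hat{\mathcal I}$,
$$\hat w_j(a)-w_j(a)=\frac{\hat b_j-b_j}{m_j-a}-\frac{b_j(\hat m_j-m_j)}{(m_j-a)^2}+e_j(a),\qquad\|e(a)\|\lesssim\epsilon^2.$$
By (16) and the same affine structure,
$$\Psi(\hat w(a),\hat w(a'),\hat b)-\Phi(a,a')=\beta_1^{\mathsf T}(\hat b-b)+(\beta_2\odot b)^{\mathsf T}(\hat m-m)+O(\epsilon^2).$$
Here $\beta_1,\beta_2$ are deterministic functions on $\mathcal I^2$. They and their derivatives in (18) have norms $\lesssim1$. For any fixed $\beta$, both $d\bar u\beta$ and $\sum_j\beta_jb_j\bar u_j^2$ have $L^2$ norm $\lesssim\|\beta\|$. By (18), the supremum of the linear part has $L^2$ norm $\lesssim n^{-1/2}$.

Together, these bounds give $\mathbb E[Z^2;\mathcal E]\lesssim1/n+M^2/n^2$. For $n\ge M^2$, (11) now yields, over $\mathcal P$,
$$\mathrm{MSD}\lesssim M^2/n.\tag{19}$$
For $n<M^2$, (19) holds because the loss is bounded.

Choosing the best applicable rule in (13), (14), and (19) proves all the upper bounds in Theorem 1.

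## V. LEAST FAVORABLE EXAMPLES

All agents now have the same distributions. We use the standard testing bounds of Le Cam and Assouad [12, Ch. 2] in the following forms:

- If two data laws are within total variation $1/2$, some model in the pair has MSD at least $1/16$ of the squared distance between their parameters.
- Suppose $L$ entries of $w^o$ range over $\pm\delta$, and each single sign change moves the data law by at most $1/2$ in total variation. Then some model has MSD at least $L\delta^2/4$.

We also need that a binomial variable $J$ with parameters $(L,s)$ satisfies
$$\mathbb E[J^{-4};J\ge1]\le5^4\,\mathbb E\prod_{\ell=1}^4(J+\ell)^{-1}\le\Big(\frac5{Ls}\Big)^4.\tag{20}$$

### A. Gaussian Data

Let $u$ and $\xi$ be standard Gaussian, let $v\sim\mathcal N(0,\sigma^2)$, and reveal $F$. Give $w^o$ the entries $\pm\delta$ in its first $\lfloor M/2\rfloor$ positions and $M^{-1/2}$ in the others, with $\delta\le M^{-1/2}$. These models lie in every $\mathcal P_\Lambda$.

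Given $(\bar u,F)$, the response is Gaussian. Its variance does not depend on the signs and is at least $\sigma^2+J/M$, where $J$ is binomial with parameters $(\lceil M/2\rceil,p)$. By (20) and Jensen's inequality, one sign change has Kullback–Leibler divergence per observation at most
$$2\delta^2\,\mathbb E(\sigma^2+J/M)^{-1}\lesssim\delta^2(q^{M/2}\sigma^{-2}+1)\lesssim\delta^2.$$
Take $\delta^2$ to be a small multiple of $\min\{1/M,1/n\}$. Pinsker's inequality and Assouad's bound give
$$\mathrm{MSD}^\star\gtrsim\min\{1,M/n\}.\tag{21}$$
The positions were revealed and the noise laws were fixed, so (21) also completes the proof of Theorem 1(c).

### B. Replacement Noise With a Random Level

Let $\lambda$ be the sum of a unit mass at zero and the standard Gaussian law. Densities in $x$ are taken with respect to $\lambda$. For a parameter $r\in[\frac12,\frac12+\frac{p\sigma^2}4]$, set
$$h=\frac1{2r\sqrt M},\qquad\tau=\frac{\sigma^2+1}2-\frac1{4r},\qquad\alpha=\frac12-\frac qp\Big(r-\frac12\Big).\tag{22}$$
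Every entry of $w^o$ equals $h$, and $v\sim\mathcal N(0,\tau)$. The entries of $u$ are independent with density
$$\mu(x)=(1-r)1_{x=0}+r1_{x\ne0}.$$

For each observation, draw a hidden level $\theta$ from the density
$$\omega(\theta)=\frac2\gamma\sin^2\frac{\pi(\theta-1/8)}\gamma,\qquad\frac18\le\theta\le\frac18+\gamma,\qquad\gamma=\frac\Lambda{8M}.$$
This density vanishes at both endpoints, and $\int\omega'^2/\omega=4\pi^2/\gamma^2$. Given $\theta$, the entries of $\xi$ are independent with density
$$Q(x)=(1-\alpha-\theta)1_{x=0}+\alpha1_{x\ne0}+\theta x^2.$$

These models belong to $\mathcal P_\Lambda$:

- We have $r\le3/4$, $\alpha\in[1/4,1/2]$, and $\theta\le1/4$. Hence $\mu\ge1/4$ and $Q\ge1/4$.
- We have $\|w^o\|=1/(2r)\in[2/3,1]$ and $\tau\in[\sigma^2/2,\sigma^2]$.
- Given $\theta$, all entries of $u$ and $\xi$ are independent and symmetric, with even moments at most those of $\mathcal N(0,3)$. Hence $\xi$ is white, and unit linear forms have $L^8$ norm at most $\sqrt3\,105^{1/8}<4$.
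- Since $\mathbb E[\xi_j^2\mid\theta]=\alpha+3\theta$, (10) bounds the left side of (2) by $43\sqrt M+3M\gamma\le64\Lambda$.

The density $\nu=q\mu+pQ$ of $\bar u_j$ given $\theta$ does not depend on $r$. Neither does $\mathbb Ed^2$. We show next that the leading remaining effect of $r$ acts like a small change in $\theta$, which the randomness of $\theta$ conceals.

### C. The Cancellation

Let $P_r(x,y)$ be the density of $(\bar u,d)$ with respect to $\lambda^{\otimes M}$ and Lebesgue measure. With $\zeta=\sqrt{-1}\,ht$, its Fourier transform in $y$ is
$$\hat P_r(x,t)=e^{-\tau t^2/2}\int\omega(\theta)\prod_{j=1}^Mg(x_j)\,d\theta,\tag{23}$$
where
$$g(x)=q\mu(x)e^{\zeta x}+pQ(x)\phi,\qquad\phi=1-r+re^{\zeta^2/2}.$$

A dot denotes differentiation in $r$ at fixed $t$. Put $\Delta(x)=1_{x\ne0}-1_{x=0}$ and $D(x)=x^2-1_{x=0}$. Then
$$\dot\mu=\Delta,\qquad p\dot Q=-q\Delta,\qquad\dot\zeta=-\zeta/r,\qquad\dot\tau=Mh^2,\qquad\partial_\theta g=pD\phi.$$
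Differentiating the prefactor in (23) multiplies it by $M\zeta^2/2$, and we assign $\zeta^2/2$ to each coordinate. Since $x\mu(x)=rx$,
$$\dot g+\tfrac{\zeta^2}2g=q\Big[\Delta(e^{\zeta x}-\phi)-\zeta xe^{\zeta x}+\tfrac{\zeta^2}2\mu e^{\zeta x}\Big]+pQ\Big[(1-\zeta^2)e^{\zeta^2/2}-1+\tfrac{\zeta^2}2\phi\Big].\tag{24}$$

As a power series in $\zeta$, the second bracket is $O(\zeta^4)$. Using $x\Delta=x$ and $\mu-r\Delta=1_{x=0}$, the first bracket equals
$$-\tfrac12\zeta^2D+\zeta^3\big(\tfrac r2x-\tfrac13x^3\big)+O(\zeta^4).$$
Let $\chi(x)=q(\frac r2x-\frac13x^3)/\nu(x)$, which is odd. Define $\rho$ by the exact identity
$$\dot g+\frac{\zeta^2}2g=-\frac q{2p}\zeta^2\partial_\theta g+\zeta^3\chi g+\rho.\tag{25}$$
The power series of $\rho$ then has no terms of degree below four. By (24), it also has the form
$$\rho=\sum_{\ell=0}^3\zeta^\ell\big[A_\ell(x)e^{\zeta x}+B_\ell(x)+C_\ell(x)e^{\zeta^2/2}\big],\tag{26}$$
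with coefficients of magnitude $\lesssim1+|x|^5$, uniformly in $r$ and $\theta$.

We now convert the order of vanishing into a bound on densities. Let $G_W$ be the $\mathcal N(0,W)$ density. Orthogonality of the Hermite polynomials gives
$$\int\frac{G_W^{(\ell)}G_W^{(s)}}{G_W}\,dy=\ell!\,W^{-\ell}\,1_{\ell=s}.\tag{27}$$
Define
$$\begin{aligned}
f_W(x,y)&=q\mu(x)G_W(y-x)+pQ(x)\big[(1-r)G_W(y)+rG_{W+1}(y)\big],\\
\rho_W(x,y)&=\sum_{\ell=0}^3(-\partial_y)^\ell\big[A_\ell G_W(y-x)+B_\ell G_W(y)+C_\ell G_{W+1}(y)\big].
\end{aligned}$$
Their transforms $\int e^{\zeta y}(\cdot)\,dy$ are $ge^{W\zeta^2/2}$ and $\rho e^{W\zeta^2/2}$.

**Lemma 2.** *For every $W>0$,* $\ \iint\rho_W^2/f_W\,dy\,\lambda(dx)\lesssim W^{-4}$.

*Proof:* Since $\mu,Q\ge1/4$,
$$f_W\gtrsim G_W(y-x)+G_W(y)+G_{W+1}(y).$$
For $W\le8$, apply (27) to each term of $\rho_W$. The integral is $\lesssim\sum_{\ell\le3}W^{-\ell}\lesssim W^{-4}$.

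For $W>8$, equip power series with the norm $|\sum_sc_s\zeta^s|_W^2=\sum_sc_s^2\,s!\,W^{-s}$. For $\ell\le3$,
$$|\zeta^\ell e^{\zeta x}|_8^2\le\sum_s(s+3)^3\frac{(x^2/8)^s}{s!}\lesssim e^{x^2/4},\qquad|\zeta^\ell e^{\zeta^2/2}|_8^2\le\sum_s\frac{(2s+3)^3}{64^s}\lesssim1.$$
By (26), $\int|\rho|_8^2\,\lambda(dx)\lesssim1$.

Write $\rho=\sum_{s\ge4}c_s(x)\zeta^s$. By (27), the series $\sum_sc_s(-\partial_y)^sG_W$ converges in $L^2(dy/G_W)$, and hence in $L^1$. It has the same Fourier transform as $\rho_W$, so the two are equal. Thus
$$\int\frac{\rho_W^2}{G_W}\,dy=|\rho|_W^2\le(8/W)^4|\rho|_8^2.$$
Integrate over $x$ and use $f_W\gtrsim G_W$. ∎

### D. Fisher Information

**Lemma 3.** *If $M\ge2$ and $e^{-pM/8}\le\sigma^2\le1$, then $\int\dot P_r^2/P_r\lesssim\Lambda^{-2}$, uniformly in $r$.*

*Proof:* For fixed $x$, the density $P_r$ is a $\theta$-integral of finite Gaussian mixtures that are smooth in $r$. We may therefore differentiate (23). Insert (25) and integrate its first term by parts in $\theta$. This gives $\dot P_r=\Pi_1+\Pi_2+\sum_j\Pi_{3,j}$, where the transforms of the three terms are $e^{-\tau t^2/2}$ times
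$$\frac q{2p}\zeta^2\!\int\!\omega'\prod_lg(x_l)\,d\theta,\qquad\zeta^3\!\int\!\omega\sum_j\chi(x_j)\prod_lg(x_l)\,d\theta,\qquad\int\!\omega\,\rho(x_j)\prod_{l\ne j}g(x_l)\,d\theta.$$

We bound each term in the norm $\|\Pi\|_*^2=\int\Pi^2/P_r$. For a mixture over any latent variable $s$, the Cauchy–Schwarz inequality gives
$$\frac{(\int\Pi_s\,ds)^2}{\int P_s\,ds}\le\int\frac{\Pi_s^2}{P_s}\,ds.\tag{28}$$

Give each coordinate one of three labels: kept, replaced with $u_j=0$, or replaced with $u_j\ne0$. Let $J$ count the third label, and let $J_j$ be the same count without coordinate $j$. Set
$$W=\tau/h^2+J,\qquad W_j=\tau/h^2+J_j\le W.$$
Given $\theta$, the labels, and $\bar u$, the variable $d/h$ is Gaussian with variance $W$. Multiplication of the transform by $\zeta$ is minus differentiation with respect to $y/h$.

The count $J_j$ is binomial with parameters $(M-1,pr)$, and $\tau/h^2\ge M\sigma^2/2$. By (20) and the lower limit on $\sigma$,
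$$\mathbb EW_j^{-4}\le\Big(1-\frac p2\Big)^{M-1}\Big(\frac2{M\sigma^2}\Big)^4+\Big(\frac{10}{(M-1)p}\Big)^4\lesssim M^{-4}.\tag{29}$$
Jensen's inequality then gives $\mathbb EW^{-\ell}\lesssim M^{-\ell}$ for $1\le\ell\le4$.

*First term.* Apply (28) over $\theta$ and the labels, followed by (27). The labels are independent of $\theta$, so
$$\|\Pi_1\|_*^2\lesssim\mathbb EW^{-2}\int\frac{\omega'^2}\omega\lesssim\frac1{M^2\gamma^2}\asymp\Lambda^{-2}.$$

*Second term.* Given $\theta$ and the labels, the variables $\chi(\bar u_j)$ are independent and symmetric, with bounded variances. The same argument gives
$$\|\Pi_2\|_*^2\le6\,\mathbb E\Big[W^{-3}\Big(\sum_j\chi(\bar u_j)\Big)^2\Big]\lesssim M^{-2}.$$

*Third term.* Condition on $\theta$ and on the labels and observed values of all coordinates other than $j$. After a common shift and rescaling of $y$, the components of $P_r$ and $\Pi_{3,j}$ are $f_{W_j}$ and $\rho_{W_j}$. By (28), Lemma 2, and (29), $\|\Pi_{3,j}\|_*\lesssim M^{-2}$.

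The triangle inequality now yields
$$\|\dot P_r\|_*\lesssim\Lambda^{-1}+M^{-1}+M\cdot M^{-2}\lesssim\Lambda^{-1}.\qquad∎$$

### E. Completion of the Proof of Theorem 1

The density $P_r$ is positive and smooth in $r$. Integrating $\partial_r\sqrt{P_r}$ and using Lemma 3, we obtain
$$\big\|\sqrt{P_{1/2+\delta}}-\sqrt{P_{1/2}}\big\|_2\lesssim\delta/\Lambda.$$
The total variation distance between the two $n$-sample laws is at most $\sqrt n$ times this quantity. It is therefore at most $1/2$ for
$$\delta=\min\{p\sigma^2/4,\ c\Lambda/\sqrt n\},$$
where $c>0$ depends only on $p$. The two values of $w^o$ are at distance $\delta/(1/2+\delta)\ge\delta$. Le Cam's bound gives
$$\mathrm{MSD}^\star(\mathcal P_\Lambda)\gtrsim\min\{\sigma^4,\Lambda^2/n\}.$$
Together with (21), this proves the lower bound in (5). Taking $\Lambda=M$ and using $\mathcal P_M\subset\mathcal P$ proves the lower bound in (4). ∎

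## VI. CONCLUSIONS

Under Assumptions 1 and 2 and the conditions of Theorem 1, we found the minimax MSD for the missing-data model of [1], up to constants that depend on $p$. Neglecting the measurement noise, as in the batch form of that paper's rule, is order-optimal for all $n\lesssim M^2/\sigma^4$. For larger $n$, the best worst-case MSD is of order $M^2/n$, compared with $M/n$ when the positions or either average noise power are known. For regressors with independent entries, the fluctuation of the replacement noise energy determines this loss.

We did not determine the dependence of the constants on $p$, the rate for weak signals, or the rate when the replacement entries are independent but the regressor entries are not. It also remains open whether a recursive diffusion strategy attains (4).

## REFERENCES

[1] M. R. Gholami, M. Jansson, E. G. Ström, and A. H. Sayed, "Diffusion estimation over cooperative multi-agent networks with missing data," arXiv:1412.2817, 2014.

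[2] R. Abdolee, B. Champagne, and A. H. Sayed, "A diffusion LMS strategy for parameter estimation in noisy regressor applications," in *Proc. EUSIPCO*, 2012.

[3] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, vol. 40, no. 3, pp. 1637–1664, 2012.

[4] P.-L. Loh and M. J. Wainwright, "Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression," in *Proc. IEEE ISIT*, 2012.

[5] Y. Wang, J. Wang, S. Balakrishnan, and A. Singh, "Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates," arXiv:1702.02686, 2017.

[6] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729, 2026.

[7] I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas, "Linear regression under missing or corrupted coordinates," arXiv:2509.19242, 2025.

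[8] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, pp. 375–389, 1950.

[9] R. C. Geary, "Inherent relations between random variables," *Proc. Roy. Irish Acad. A*, vol. 47, 1941–42.

[10] D. Ben-Moshe, "Identification of linear regressions with errors in all variables," arXiv:1404.1473, 2014.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
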